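\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\UNIF}{\mathrm{UNIF}(0,1)}
\DeclareMathOperator{\tr}{tr}

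\begin{document}

\title{Estimation error in sequential tests for forecast calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential calibration tests check whether the probability integral transforms (PITs) of a forecaster are independent and uniform. Forecasts from a fitted model generally violate this hypothesis even when the model is correct, and their errors accumulate without bound. We study when a test that runs forever can notice. Consider one step ahead forecasts of a continuous outcome from a correctly specified, smooth parametric time series model, refitted by consistent maximum likelihood at times $N=n_0<n_1<\cdots$. We prove that the whole infinite PIT sequence is within total variation distance $O(\eps)$ of an independent uniform sequence, where $\eps^2=\sum_j(n_j/n_{j-1}-1)^2$, up to the probability that the estimator leaves a fixed neighbourhood of the true parameter. Refitting at every step gives $\eps\asymp N^{-1/2}$. Every test based on the PITs is then asymptotically valid without correction, uniformly over tests and stopping rules. The order $\eps$ is sharp. For regression with independent and identically distributed data and regular estimators, we prove two converses. The joint law of covariates and PITs is singular to the null law if $\eps=\infty$. It is also singular if an inefficient estimator is refitted at every step. In that case a single test martingale, which knows neither model nor estimator, grows at least like $T^{\{\tr(IV)-d\}/2-o(1)}$, where $I$ is the Fisher information, $V$ the asymptotic covariance of the estimator, and $d$ the dimension. This exponent is optimal at almost every parameter value.
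\end{abstract}

\section{Introduction}
A probabilistic forecast is commonly checked by evaluating its cumulative distribution function (CDF) at the outcome. For ideal one step ahead forecasts of a continuous quantity, the resulting probability integral transforms (PITs) are independent and identically distributed (iid) according to $\UNIF$ \citep{Rosenblatt1952,Dawid1984,Diebold1998}. \citet{Arnold2023} test this property with e-values. They bet against uniformity of each new PIT and reject once the accumulated capital reaches $1/\alpha$. By Ville's inequality, a calibrated forecaster is rejected with probability at most $\alpha$, however long the monitoring lasts.

In applications, including their case study, the forecasts come from a model with estimated parameters, and the guarantee does not apply. Think of a weather service whose postprocessing model is exactly right, except that its $d$ coefficients must be learned. If the service fits the model once, a small error remains forever and a flexible test eventually finds it. If it refits every day, the error on day $t$ is of order $t^{-1/2}$. This is just the size that $t$ observations can reveal. The Kullback--Leibler divergences between the true and the predicted distributions add up to about $(d/2)\log T$ by day $T$, and a sequential test has unlimited time to exploit them. When an alarm is raised, the service would like to know whether the model is wrong or whether the test has merely noticed that the parameters were estimated.

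We show that the answer depends on how, and how often, the model is refitted. Under a correct smooth model for continuous outcomes, a consistent maximum likelihood forecaster who starts with $N$ observations and refits often enough produces a PIT sequence whose law, \emph{as an infinite sequence}, approaches the iid uniform law in total variation as $N\to\infty$. Asymptotically, no test of the PITs can detect the estimation error, even if it is designed with knowledge of the true parameter. This is not because the error is small. In the Gaussian location model it becomes detectable with certainty once the test is also shown the first forecast. The choice of \citet{Arnold2023} to condition only on past PITs is therefore essential.

The article is organized as follows. Section \ref{sec:lit} reviews earlier work and Section \ref{sec:setting} gives the setting and regularity conditions. Section \ref{sec:results} contains the main results. Theorem \ref{thm:main} is the total variation bound, for arbitrary refitting schedules and for models that may include covariates and lagged outcomes. Theorems \ref{thm:schedule} and \ref{thm:growth} are converses for iid regression models. They show that infrequent refitting and inefficient estimation can both be detected, and they identify the optimal polynomial growth rate of evidence against an inefficient estimator. Section \ref{sec:examples} shows that the bound is sharp and that it fails for discrete outcomes. All proofs are in Appendix \ref{app:proofs}.

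\section{Related literature}\label{sec:lit}
The idea that an efficient forecasting system may be assessed as though its forecasts were true goes back to \citet{Dawid1984}; see also \citet{Skouras1999}. \citet{Seillier1992} study the asymptotic distribution of particular calibration statistics for such systems, and \citet{Seillier1993} considers their PITs. In econometrics, the effect of fixed, rolling and recursive estimation on out-of-sample averages is well understood, including cancellations under the recursive scheme \citep{West1998}. Other approaches derive or transform the limit of an empirical process with estimated parameters \citep{Durbin1973,Khmaladze1981,Bai2003}, or make the estimation error part of the null hypothesis \citep{Rossi2019}. Weak convergence of a given statistic does not control arbitrary betting strategies over an unbounded horizon.

Exactly independent residuals are available in models with special structure, such as the recursive residuals of \citet{Brown1975} and the conditional PITs of \citet{OReilly1973}, which rest on sufficiency. A Bayesian forecaster has exactly iid uniform PITs when the parameter is drawn from the prior, but this is a statement on average over the parameter. For general parametric models, the closest result that we know is the approximate co-sufficient sampling of \citet{Barber2022}. It also gives a total variation guarantee for all test statistics, at a fixed sample size and by resampling conditionally on a perturbed estimator. To our knowledge, Theorem \ref{thm:main} is the first such guarantee for the unmodified PITs of plug-in forecasts in general smooth models, at a fixed parameter and over an infinite horizon.

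The tests of \citet{Arnold2023} have been applied to fitted inflation models by \citet{Grob2026}. \citet{Antonov2026} construct calibration tests that bet on covariates, and \citet{Hao2026} construct anytime-valid goodness-of-fit tests from spacings. Universal inference \citep{Wasserman2020} gives exactly valid sequential tests of a parametric model through a specific likelihood ratio. Our question is different: whether \emph{all} tests built for the simple uniform null can be used unchanged. The dependence of sequential validity on the available information is discussed by \citet{Choe2026}.

Our proofs borrow several ideas. We transform the training data at a random parameter value, as \citet{Johnson2004} does with a posterior draw. We simulate future data from the forecaster's own predictions, as in the predictive resampling of \citet{Fong2023}. The optimality part of Theorem \ref{thm:growth} uses the classical comparison with a Bayesian mixture \citep{Dawid1984,Rissanen1986}. Departures of the plug-in logarithmic loss from $(d/2)\log T$ were studied, under misspecification, by \citet{Grunwald2005}.

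\section{Probabilistic calibration with estimated parameters}\label{sec:setting}
Let $\omega$ be a random element of a standard Borel space that collects everything exogenous, such as initial values and a sequence of covariates. For $\theta$ in an open set $\Theta\subseteq\R^d$, the model specifies jointly measurable conditional densities
\[
 f_t(y\mid\theta)=f_t(y\mid\theta,y_1,\dots,y_{t-1},\omega),\qquad t\ge1,
\]
which are positive on a fixed open interval and vanish outside it. Their CDFs are $F_t(\cdot\mid\theta)$. Under $P$, the outcomes $Y_1,Y_2,\dots$ follow the model with parameter $\theta^*$. The log-likelihood is $\ell_t(\theta)=\sum_{i\le t}\log f_i(Y_i\mid\theta)$, and $\hat\theta_t$ is an estimator based on the first $t$ observations.

\begin{defn}
A \emph{schedule} is an infinite sequence of positive integers $N=n_0<n_1<\cdots$. Its \emph{coarseness} is
\[
 \eps=\Big(\sum_{j\ge1}\rho_j^2\Big)^{1/2}\in(0,\infty],\qquad \rho_j=\frac{n_j-n_{j-1}}{n_{j-1}}.
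\]
The PITs of the plug-in forecaster who follows this schedule are
\[
 Z_t=F_t(Y_t\mid\hat\theta_{n_{j-1}}),\qquad n_{j-1}<t\le n_j,\quad j\ge1.
\]
\end{defn}

Every schedule has $\eps^2\ge\sum_{t\ge N}t^{-2}\ge1/N$. Refitting after every $m\le N$ observations gives $\eps^2\le 2m/N$. Refitting whenever the sample has grown by a fixed percentage gives $\eps=\infty$.

Under the reference measure $P_0$, let $\omega$ have the same law as under $P$, and let $z_1,z_2,\dots$ be iid $\UNIF$ and independent of $\omega$. We compare
\[
 Q=\text{law of }(\omega,(Z_t)_{t>N})\text{ under }P,\qquad
 Q_0=\text{law of }(\omega,(z_t)_{t>N})\text{ under }P_0
\]
in the distance $\TV(Q,Q_0)=\sup_A|Q(A)-Q_0(A)|$. Thus a test may use the PITs and the exogenous variables. It is not given the training outcomes or the forecasts themselves.

To state the regularity conditions, fix a closed ball $B_0\subset\Theta$ with centre $\theta^*$ and radius $r_0$. For $\vartheta_0,\vartheta_1,\ldots\in B_0$, generate data recursively and evaluate their log-density:
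\begin{equation}\label{eq:sim}
 y_t=F_t^{-1}(z_t\mid\vartheta_t),\qquad
 \lambda_t(\vartheta_0;\vartheta_1,\dots,\vartheta_t)=\log f_t(y_t\mid\vartheta_0).
\end{equation}
Both expressions condition on the generated values $y_1,\dots,y_{t-1}$. We write $\nabla_i$ for differentiation in $\vartheta_i$. The usual derivative in the parameter, with the data held fixed, is $\partial=\nabla_0$. With Euclidean norms and suprema over $B_0^{t+1}$, put
\[
 [g]=\sup|g|+\sum_{i=0}^t\sup|\nabla_ig|+\sum_{i,l=0}^t\sup|\nabla_i\nabla_lg| .
\]

\begin{ass}\label{ass:model}
\leavevmode
\begin{itemize}
\item[(i)] For $k=1,\dots,4$, the derivative $\partial^k\lambda_t$ exists and is twice continuously differentiable on $B_0^{t+1}$. The variables $b_t=1+\sum_{k=1}^4[\partial^k\lambda_t]$ satisfy $\sup_t\E_0b_t^q<\infty$ for every $q$.
\item[(ii)] For $\theta\in B_0$, $\int\partial f_t(y\mid\theta)\diff y=0$ and $\int\partial^2f_t(y\mid\theta)\diff y=0$.
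\item[(iii)] There are $c_0,C_0>0$ such that the events
\[
 G_t=\Big\{\sum_{i\le t}b_i^2\le C_0t,\quad-\sum_{i\le t}\partial^2\lambda_i(\theta^*;\theta^*,\dots,\theta^*)\succeq c_0t\,\Id\Big\}
\]
satisfy $P_0(G_t^c)=O(t^{-k})$ for every $k$.
\end{itemize}
\end{ass}

Condition (i) requires smoothness, light tails and a summable influence of the past. Condition (ii) gives the Bartlett identities, and (iii) says that information accumulates linearly. Stationarity is not required.

\begin{exmp}\label{ex:arx}
Let $\theta=(\phi,\mu,\sigma)$ and
\[
 Y_t=\phi_1Y_{t-1}+\dots+\phi_pY_{t-p}+\mu^\top X_t+\exp(\sigma^\top X_t)\zeta_t,
\]
with iid standard Gaussian $\zeta_t$, a stable true autoregression and fixed initial values. Let the covariates be uniformly bounded and independent of $(\zeta_t)$. Suppose that, for some $c>0$, $\sum_{i\le t}X_iX_i^\top\succeq ct\,\Id$ with probability $1-O(t^{-k})$ for every $k$. The covariates may be dependent or seasonal. For $p=0$ this is the form of the temperature model in \citet{Arnold2023}. Appendix \ref{app:examples} verifies Assumption \ref{ass:model}. It also shows that the term $\pi_N$ in Theorem \ref{thm:main} is $O(N^{-k})$ for every $k$ when the likelihood is maximized over a compact set containing $B_0$.
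\end{exmp}

\section{E-values for fitted forecasts}\label{sec:results}

\subsection{Maximum likelihood}

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{ass:model} holds and that $\hat\theta_t$ maximizes $\ell_t$ over a fixed set containing $B_0$. There are positive constants $r$, $C$ and $C_k$, depending only on $d$, $r_0$ and the bounds in that assumption, such that the following holds with
\[
 \pi_N=P\big(|\hat\theta_t-\theta^*|>r\text{ for some }t\ge N\big).
\]
\begin{itemize}
\item[(a)] For every schedule, $\TV(Q,Q_0)\le C\eps+\pi_N$.
\item[(b)] If $n_j=N+j$, then for every event $A$ and every $k\ge2$,
\[
 Q(A)\le Q_0(A)+C_k\,Q_0(A)^{1-1/k}N^{-1/2}+C_kN^{-k}+\pi_N.
\]
\end{itemize}
\end{thm}

The term $\pi_N$ tends to zero whenever the estimator is strongly consistent. Recall that an e-process for a hypothesis is a non-negative adapted process whose expectation at every stopping time is at most one under that hypothesis. Applying the theorem to the rejection event and using Ville's inequality gives the following.

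\begin{cor}\label{cor:ville}
Under the assumptions of Theorem \ref{thm:main}, every e-process $e_t=e_t(\omega,Z_{N+1},\dots,Z_t)$ for $Q_0$ satisfies
\[
 P\Big(\sup_{t>N}e_t\ge1/\alpha\Big)\le\alpha+C\eps+\pi_N,\qquad\alpha\in(0,1).
\]
If $n_j=N+j$, then $C\eps$ can be replaced by $C_k(\alpha^{1-1/k}N^{-1/2}+N^{-k})$.
\end{cor}

In Example \ref{ex:arx}, the second bound is $\alpha(1+o(1))$ even when $\alpha$ decreases like a power of $N$. The corollary covers the beta and kernel e-values of \citet{Arnold2023} at lag one. Their quantile PITs are functions of $Z_t$. The rank of $Y_t$ in an ensemble drawn independently from the forecast is a function of $Z_t$ and independent uniform variables, which can be included in $\omega$. Their lag one tests for quantile forecasts, and for such ensembles, are therefore covered as well.

The idea of the proof is as follows. Fix a uniform sequence $z$, generate the training data with a parameter $\eta$, and generate all later outcomes from the forecaster's own predictions. Whatever $\eta$ is, the later PITs are the given $z_t$. We show that the estimator, viewed as a function of $\eta$, stays close to the identity in a Sobolev norm at all times. Every typical $z$ is therefore compatible with the true parameter, provided that the training data are adjusted suitably. The admissible values of $\eta$ form a set whose volume shrinks like $T^{-d/2}$. This cancels the growth $T^{d/2}$ of the likelihood ratio between truth and forecaster, and the proof shows that the cancellation is accurate up to a factor $1+O(\eps)$, uniformly in $T$.

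\begin{rem}
Refitting does not hide a wrong marginal distribution. Suppose that the data are iid, that $F_t=F$ does not depend on the past or on $\omega$ and is continuous in $\theta$, and that $\hat\theta_t\to\theta^\circ\in\Theta$ almost surely. Then $Z_t-F(Y_t\mid\theta^\circ)\to0$. A bet with a fixed positive continuous density on $[0,1]$ has the same exponential growth rate as if $\theta^\circ$ had been used throughout.
\end{rem}

\subsection{Infrequent refitting}
For the converses we take $\omega=(X_t)_{t\ge1}$ iid in $\R^{d'}$ and $f_t(y\mid\theta)=f(y\mid\theta,X_t)$. We call this the \emph{iid regression setting}. The ideal PITs $U_t=F(Y_t\mid\theta^*,X_t)$ are iid uniform and independent of $\omega$. Write the score at $\theta^*$ as $s(X_t,U_t)$. The Fisher information $I=\E ss^\top$ is positive definite under Assumption \ref{ass:model}.

\begin{ass}\label{ass:est}
For some $\nu>0$, almost surely,
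\[
 \hat\theta_t-\theta^*=\frac1t\sum_{i\le t}\psi(X_i,U_i)+O(t^{-1/2-\nu}),
\]
where $\E|\psi|^4<\infty$, $\E(\psi\mid X)=0$ and $\E\psi s^\top=\Id$. We put $V=\E\psi\psi^\top$.
\end{ass}

This is the usual expansion of a regular estimator that minimizes a smooth proper scoring rule. It implies that $V-I^{-1}$ is the covariance matrix of $\psi-I^{-1}s$. Let $\bar s(z)=\E s(X,z)$ and $\bar\psi(z)=\E\psi(X,z)$.

\begin{thm}\label{thm:schedule}
In the iid regression setting, suppose that Assumptions \ref{ass:model} and \ref{ass:est} hold. If $\eps=\infty$, then $\TV(Q,Q_0)=1$. If in addition $\bar s$ is not almost everywhere zero, then the law of the PITs alone is singular to the iid uniform law.
\end{thm}

Square summability of the relative gaps between refits is thus necessary for a nontrivial bound, whatever the size of the training sample.

\subsection{Inefficient estimators}
Define
\[
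 \kappa=\kappa(\theta^*)=\tfrac12\{\tr(IV)-d\}.
\]
This number is non-negative, and it vanishes exactly when the estimator is efficient, that is, when $V=I^{-1}$.

Let $\mathcal C$ be the class of bounded measurable vector-valued functions $g(x,z)$ that are Lipschitz in $z$, uniformly in $x$, and satisfy $\int_0^1g(x,z)\diff z=0$. For $g,h\in\mathcal C$ of equal dimension, put $m_N=0$ and
\begin{equation}\label{eq:bet}
 m_t=\frac1{t-N}\sum_{i=N+1}^th(X_i,Z_i),\qquad
 E_t=1-m_{t-1}^\top g(X_t,Z_t)\,\one\big\{|m_{t-1}|\sup|g|\le\tfrac12\big\}.
\end{equation}
Then $e_T^{g,h}=\prod_{t=N+1}^TE_t$ is a test martingale under $Q_0$. The strategy observes one feature of the past PITs, $h$, and bets on another, $g$. Enumerate all pairs $(g_i,h_i)$ whose coordinates are rational linear combinations of the functions $\one\{x\in R\}\cos(\pi lz)$, where $l\ge1$ and $R$ is a rational box or the whole space. Set
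\[
 e_T^\star=\sum_{i\ge1}2^{-i}e_T^{g_i,h_i}.
\]
Let $e^\circ$ be the analogous mixture over the pairs that do not involve $x$. Neither test martingale depends on the model or on the estimator.

\begin{thm}\label{thm:growth}
In the iid regression setting, let $n_j=N+j$ and suppose that Assumptions \ref{ass:model} and \ref{ass:est} hold.
\begin{itemize}
\item[(a)] Almost surely, $\liminf_{T\to\infty}\log e_T^\star/\log T\ge\kappa$. In particular, an inefficient estimator is rejected with probability one at every level, and $\TV(Q,Q_0)=1$.
\item[(b)] If $\bar s(z)^\top\{\bar\psi(z')-V\bar s(z')\}$ is not zero for almost all $(z,z')$, then $\liminf_{T\to\infty}\log e^\circ_T/\log T>0$ almost surely.
\item[(c)] Suppose that both assumptions hold at every $\theta^*$ in an open set $\Theta'$. Let $(e_T)_{T\ge N}$ be any e-process, in the filtration of all data $(X_t,Y_t)_{t\le T}$, for the hypothesis that after time $N$ each forecast is the conditional law of $Y_t$ given $X_t$ and the past. Then, for Lebesgue almost every $\theta^*\in\Theta'$, almost surely
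\[
 \limsup_{T\to\infty}\frac{\log e_T}{\log T}\le\kappa(\theta^*).
\]
\end{itemize}
\end{thm}

The condition in (b) means that the displayed function is nonzero on a set of positive measure. Part (c) applies to $e^\star$, so that $e_T^\star=T^{\kappa+o(1)}$ at almost every parameter value. At such values a competitor cannot obtain a larger exponent from knowing the model, the estimator and the training data.

\section{Examples}\label{sec:examples}

\begin{exmp}
Let $Y_t=\theta^\top X_t+\zeta_t$ with standard Gaussian errors and bounded iid covariates that include an intercept, and let $\Sigma=\E XX^\top$ be nonsingular. Write $\Phi$ for the standard Gaussian CDF. The estimator that minimizes the continuous ranked probability score solves $\sum_iX_i\{2\Phi(Y_i-\theta^\top X_i)-1\}=0$. By convexity, a Taylor expansion and the law of the iterated logarithm, it satisfies Assumption \ref{ass:est} with $\psi(x,z)=\sqrt\pi\,\Sigma^{-1}x(2z-1)$. Since $s(x,z)=x\Phi^{-1}(z)$, we have $I=\Sigma$, $V=(\pi/3)\Sigma^{-1}$ and
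\[
 \kappa=d(\pi-3)/6\approx0.024\,d.
\]
The function in Theorem \ref{thm:growth}(b) is a positive multiple of $\Phi^{-1}(z)\{\sqrt\pi(2z'-1)-(\pi/3)\Phi^{-1}(z')\}$. This forecaster is therefore eventually rejected on the basis of the PITs alone, although the evidence grows slowly when $d$ is small. By Theorem \ref{thm:main}, the same test rejects the least squares forecaster with probability at most $\alpha+o(1)$ as $N\to\infty$.
\end{exmp}

The next result shows that the rate in Theorem \ref{thm:main}, the restriction on what the test sees, and the continuity of the outcome cannot be dispensed with.

\begin{prop}\label{prop:sharp}
Let the observations be iid and let $\hat\theta_t$ be their sample mean.
\begin{itemize}
\item[(a)] In the model $\mathcal N(\theta,1)$, $\TV(Q,Q_0)\ge c\min(1,\eps)$ for every schedule, with a universal constant $c>0$.
\item[(b)] In the same model with $n_j=N+j$, the law of $(\hat\theta_N,(Z_t)_{t>N})$ is singular to every law under which the $Z_t$ are iid uniform and independent of $\hat\theta_N$.
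\item[(c)] In the Bernoulli model with $0<\theta^*<1$, $n_j=N+j$ and randomized PITs,
\[
 \TV(Q,Q_0)\ge1-(\theta^*)^N-(1-\theta^*)^N.
\]
\end{itemize}
\end{prop}

By part (c), Theorem \ref{thm:main} is not a consequence of asymptotic normality and efficiency alone.

\section{Discussion}
Estimation error is unavoidable, and its cumulative cost in logarithmic score is infinite. Nevertheless, under the conditions of Theorem \ref{thm:main}, frequent maximum likelihood refitting makes it asymptotically invisible in the PITs. Sequential calibration tests then become tests of the model itself, and they need no adjustment. With geometric refitting or an inefficient estimator, a rejection need not mean that the model is wrong.

The results have limits. The constants in Theorem \ref{thm:main} are not explicit, and the dimension is fixed. The theorem concerns maximum likelihood, and we do not claim it for every efficient estimator. The converses are proved for iid regression only. Forecasts at higher lags, and outcomes with both a discrete and a continuous part such as precipitation, are not covered.

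\appendix
\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
Constants may change from line to line and never depend on the schedule or on time. By enlarging the constants in the theorem, we may assume that $\eps$ is smaller than any fixed positive constant. In particular, $N\ge\eps^{-2}$ is large and $n_j\le2n_{j-1}$ for $j\ge1$. Put $n_{-1}=0$ and call $\{n_{j-1}+1,\dots,n_j\}$ block $j$. Let $\G_t=\sigma(\omega,z_1,\dots,z_t)$.

Set $r=\min\{r_0/2,c_0/(4C_0)\}$. Let $D$ be the open ball of radius $r$ and $B$ the closed ball of radius $2r$, both centred at $\theta^*$. Moving all arguments of $\partial^2\lambda_i$ from $\theta^*$ to points of $B$ changes it by at most $2rb_i$. Since $b_i\le b_i^2$, on $G_t$ we have
\begin{equation}\label{eq:concave}
 \tfrac12c_0t\,\Id\preceq-\sum_{i\le t}\partial^2\lambda_i\preceq C_0t\,\Id\qquad\text{throughout }B^{t+1}.
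\end{equation}
Whenever $\hat\theta_t\notin B$, replace it by a measurable maximizer of $\ell_t$ over $B$. This changes the PIT sequence with probability at most $\pi_N$. It therefore suffices to prove the theorem, without $\pi_N$, when $\hat\theta_t$ maximizes $\ell_t$ over $B$.

\paragraph{A change of variables.}
Given $(\omega,z)$ and $\eta\in D$, run the recursion \eqref{eq:sim} with $\vartheta_t=\theta_{j-1}(\eta)$ in block $j$. Here $\theta_{-1}(\eta)=\eta$, and for $j\ge0$, $\theta_j(\eta)$ is the estimator $\hat\theta_{n_j}$ computed from the generated data. Let $L_j$ be the log-likelihood of the first $n_j$ generated observations, with $L_{-1}=0$, and let $H_j=-\partial^2L_j(\theta_j)$. All of these objects depend on $\eta$.

Let $w(\cdot\mid y_1,\dots,y_N,\omega)$ be the Gaussian density with mean $\hat\theta_N$ and precision matrix $-\partial^2\ell_N(\hat\theta_N)$. If that matrix is not positive definite, use $\Id$ instead. Extend $P$ by drawing $\eta$ from $w(\cdot\mid Y_1,\dots,Y_N,\omega)$, given all the data, and define $Z_t=F_t(Y_t\mid\eta)$ for $t\le N$. On $\{\eta\in D\}$, the recursion above with $z=Z$ returns the observed data.

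For fixed $(\omega,\eta)$, the map from $(y_t)_{t\le n_j}$ to $(z_t)_{t\le n_j}$ is a bijection that carries the density $\prod_tf_t(y_t\mid\vartheta_t)$ to the uniform density. Hence, for measurable $\varphi\ge0$,
\begin{equation}\label{eq:change}
 \E\big[\varphi(\omega,\eta,Z_1,\dots,Z_{n_j});\,\eta\in D\big]
 =\E_0\int_D\varphi(\omega,\eta,z_1,\dots,z_{n_j})R_j(\eta)\diff\eta,
\end{equation}
where
\[
 R_j(\eta)=w(\eta\mid y_1,\dots,y_N,\omega)\prod_{t\le n_j}\frac{f_t(y_t\mid\theta^*)}{f_t(y_t\mid\vartheta_t)}.
\]
We will show that $\int_DR_j$ is close to one. When $H_0,\dots,H_j$ are positive definite, write $R_j=\Gamma_j\exp(a_j)$ with
\[
 \Gamma_j=(2\pi)^{-d/2}(\det H_j)^{1/2}\exp\{L_j(\theta^*)-L_j(\theta_j)\}.
\]
Direct substitution gives
\begin{align}
 a_0&=L_0(\theta_0)-L_0(\eta)-\tfrac12(\eta-\theta_0)^\top H_0(\eta-\theta_0),\label{eq:a0}\\
 a_j-a_{j-1}&=L_j(\theta_j)-L_j(\theta_{j-1})-\tfrac12\log\det(H_{j-1}^{-1}H_j),\qquad j\ge1.\label{eq:aj}
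\end{align}

\paragraph{A function space.}
We regard these quantities as functions of $\eta$ in the Sobolev space $\W=W^{2,d+2}(D)$, with scalar or array values and norm $\|\cdot\|$. We use three facts.
\begin{itemize}
\item[(W1)] By the Sobolev embedding, $\sup|u|+\sup|\nabla u|\le C\|u\|$, elements of $\W$ are continuously differentiable, and $\|uv\|\le C\|u\|\|v\|$. Fix $c_1\in(0,1]$ such that $\|u\|\le c_1$ implies $\sup|u|\le r/4$ and $\sup|\nabla u|\le1/2$.
\item[(W2)] If $u_0,\dots,u_t\in\W$ take values in $B$ and $\|u_i-\id\|\le2$, then $\|g(u_0,\dots,u_t)\|\le C[g]$, with $C$ independent of $t$. Indeed, the first derivative of the composition is $\sum_i\nabla_ig\,\nabla u_i$, the second is $\sum_i\nabla_ig\,\nabla^2u_i+\sum_{i,l}\nabla_i\nabla_lg\,(\nabla u_i,\nabla u_l)$, and the $\nabla u_i$ are uniformly bounded. The same chain rule applies to a fixed smooth function of a matrix that is bounded in $\W$ and takes values in a compact convex set of positive definite matrices.
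\item[(W3)] For $\W$-valued martingale differences $\xi_i$ and $q\ge2$,
\[
 \Big(\E\sup_j\Big\|\sum_{i\le j}\xi_i\Big\|^q\Big)^{1/q}\le C_q\Big(\sum_i(\E\|\xi_i\|^q)^{2/q}\Big)^{1/2}.
\]
This Burkholder inequality holds in every $2$-smooth Banach space \citep{Pinelis1994}, and $\W$ is such a space because it is a closed subspace of an $L^{d+2}$ space.
\end{itemize}
The space $\W$ is separable, and point evaluations are continuous and separate its elements. Measurability and the martingale property can therefore be checked at each fixed $\eta$.

\paragraph{The recursion.}
Define the score and the Hessian of block $j$, and a bound for their size, by
\[
 S_j=\partial(L_j-L_{j-1})(\theta_{j-1}),\quad J_j=\partial^2(L_j-L_{j-1})(\theta_{j-1}),\quad
 \beta_j=\|S_j\|^2+\sum_{t\in\text{block }j}b_t.
\]
We define decreasing events $\A_j\in\G_{n_j}$ inductively. Put $\A_0=G_N\cap\{\beta_0\le N^{6/5}\}$ and $K_0=0$. For $j\ge1$, on $\A_{j-1}$ let
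\[
 \xi_j=\Big(H_{j-1}^{-1}S_j,\ \tfrac12\tr\big\{H_{j-1}^{-1}\big(S_jS_j^\top+J_j+\partial^3L_{j-1}(\theta_{j-1})\cdot H_{j-1}^{-1}S_j\big)\big\}\Big),
\]
where the dot contracts one index. Outside $\A_{j-1}$, set $\xi_j=0$ and $\beta_j=0$. For a small constant $c_2\in(0,1]$, let
\[
 K_j=\Big\|\sum_{i=1}^j\xi_i\Big\|+\sum_{i=1}^j\frac{\beta_i^2}{n_i^2},\qquad
 \A_j=\A_{j-1}\cap G_{n_j}\cap\{K_j\le c_2\}.
\]
The induction in the next lemma also shows that these norms are well defined.

\begin{lem}\label{lem:rec}
If $c_2$ is small enough and $N$ is large enough, then on $\A_j$ we have $\theta_j,a_j\in\W$, $\partial L_j(\theta_j)=0$, $\|H_j\|\le Cn_j$, $\|H_j^{-1}\|\le C/n_j$, and
\begin{equation}\label{eq:rec}
 \|\theta_j-\id\|+\|a_j\|\le C\big(K_j+\beta_0^{3/2}N^{-2}\big)\le c_1 .
\end{equation}
\end{lem}

\begin{proof}
Assume the claim for all indices below $j$, work on $\A_j$, and write $n,\beta,S,J$ for $n_j,\beta_j,S_j,J_j$. All $O$-terms in this proof refer to the norm of $\W$. By (W2), whenever $\|\Delta\|\le c_1$ and $1\le k\le4$,
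\begin{equation}\label{eq:der}
 \|\partial^kL_j(\theta_{j-1}+\Delta)\|+\|\partial^kL_{j-1}(\theta_{j-1}+\Delta)\|\le Cn,\qquad
 \|\partial^k(L_j-L_{j-1})(\theta_{j-1}+\Delta)\|\le C\beta.
\end{equation}
Together with (W1), these bounds control the integral remainders of the Taylor expansions below.

We first locate $\theta_j$. Let $\tilde H=-\partial^2L_j(\theta_{j-1})$. By \eqref{eq:concave}, \eqref{eq:der} and (W2), $\|\tilde H^{-1}\|\le C/n$. Consider the map
\[
 \Psi(\Delta)=\Delta+\tilde H^{-1}\partial L_j(\theta_{j-1}+\Delta).
\]
Since $\|\partial^2L_j(\theta_{j-1}+\Delta)+\tilde H\|\le Cn\|\Delta\|$, it has Lipschitz constant at most $1/2$ on a ball about zero in $\W$ of some fixed radius $c\le c_1$. We have $\partial L_{j-1}(\theta_{j-1})=0$, so $\Psi(0)=\tilde H^{-1}S$. Also $\beta\le n^{6/5}$, so $\|\Psi(0)\|\le C\beta^{1/2}/n\le c/2$ for large $N$. Thus $\Psi$ has a fixed point $\Delta$ with
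\begin{equation}\label{eq:delta}
 \|\Delta\|\le C\beta^{1/2}/n.
\end{equation}
For each $\eta$, the point $\theta_{j-1}+\Delta$ lies in the interior of $B$ and is a stationary point of $L_j$, which is strictly concave on $B$. Hence it equals $\theta_j$. The bounds on $H_j$ and its inverse follow as for $\tilde H$.

Let $j=0$. Expanding \eqref{eq:a0} around $\theta_0$ gives $\|a_0\|\le CN\|\Delta\|^3\le C\beta_0^{3/2}N^{-2}$. Since $\beta_0\ge N$, the same bound holds for $\|\Delta\|$. This is the first inequality in \eqref{eq:rec}.

Let $j\ge1$ and $H=H_{j-1}$. Here $1\le\beta\le n$, because $K_j\le1$. Expanding the score equation gives $0=S-(H-J)\Delta+O(n\|\Delta\|^2)$, and so by \eqref{eq:delta}
\begin{equation}\label{eq:e1}
 \Delta=H^{-1}S+O(\beta^{3/2}/n^2).
\end{equation}
Expanding the log-likelihood and completing the square gives
\begin{align}
 L_j(\theta_j)-L_j(\theta_{j-1})&=S^\top\Delta-\tfrac12\Delta^\top(H-J)\Delta+O(n\|\Delta\|^3)\notag\\
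 &=\tfrac12S^\top H^{-1}S+O(\beta^2/n^2).\label{eq:e2}
\end{align}
Expanding the Hessian gives
\begin{align*}
 H_j-H&=-J-\partial^3L_{j-1}(\theta_{j-1})\cdot\Delta+O(\beta\|\Delta\|+n\|\Delta\|^2)\\
 &=-J-\partial^3L_{j-1}(\theta_{j-1})\cdot H^{-1}S+O(\beta^{3/2}/n).
\end{align*}
In particular $H_j-H=O(\beta)$. By \eqref{eq:concave}, $H/n$ and $H_j/n$ take values in a fixed compact convex set of positive definite matrices. Therefore
\begin{equation}\label{eq:e3}
 \log\det(H^{-1}H_j)=-\tr\big\{H^{-1}\big(J+\partial^3L_{j-1}(\theta_{j-1})\cdot H^{-1}S\big)\big\}+O(\beta^2/n^2).
\end{equation}
Combining \eqref{eq:aj} with \eqref{eq:e1}--\eqref{eq:e3} yields
\[
 (\theta_j-\theta_{j-1},\,a_j-a_{j-1})=\xi_j+O(\beta_j^2/n_j^2).
\]
The constant in this remainder uses only the bounds $\|\theta_i-\id\|\le c_1$ for $i<j$, so it depends neither on $j$ nor on $c_2$. Summing over the blocks gives the first inequality in \eqref{eq:rec}. Its right side is at most $C(c_2+N^{-1/5})$, which is at most $c_1$ for small $c_2$ and large $N$.
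\end{proof}

Put $K=\sup_jK_j+\beta_0^{3/2}N^{-2}$, and note that $K\ge N^{-1/2}$.

\begin{lem}\label{lem:mom}
For every $q\ge2$, $(\E_0K^q)^{1/q}\le C_q\eps$. Moreover, $P_0(\A_j^c)\le C\eps$ for all $j$.
\end{lem}

\begin{proof}
Fix $\eta$ and a time $t$ in block $j$. Given $\G_{t-1}$, the generated observation has density $f_t(\cdot\mid\theta_{j-1}(\eta))$. By Assumption \ref{ass:model}(ii), $\partial\lambda_t$ and $\partial\lambda_t\partial\lambda_t^\top+\partial^2\lambda_t$, evaluated at $\theta_{j-1}(\eta)$, have conditional mean zero. On $\A_{j-1}$, or everywhere if $j=0$, $S_j$ is thus a sum of $\W$-valued martingale differences, whose norms are at most $Cb_t$ by (W2). By (W3),
\[
 (\E_0\beta_j^q)^{1/q}\le C_q(n_j-n_{j-1}).
\]
For $j\ge1$, orthogonality of martingale differences shows that on $\A_{j-1}$ both $S_j$ and $S_jS_j^\top+J_j$ have mean zero given $\G_{n_{j-1}}$. Hence the $\xi_j$ are martingale differences. By Lemma \ref{lem:rec} at index $j-1$ and (W2), $\|\xi_j\|\le C\beta_j/n_j$. Now (W3) and Minkowski's inequality give
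\[
 (\E_0K^q)^{1/q}\le C_q(\eps+\eps^2+N^{-1/2})\le C_q\eps.
\]
Finally, by Assumption \ref{ass:model}(iii) and Markov's inequality,
\[
 P_0(\A_j^c)\le\sum_{t\ge N}P_0(G_t^c)+P_0(\beta_0>N^{6/5})+P_0(K>c_2)\le C\eps.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:int}
On $\A_j$, $\big|\int_DR_j(\eta)\diff\eta-1\big|\le CK$.
\end{lem}

\begin{proof}
Write $n=n_j$ and $v=\theta_j(\eta)-\theta^*$. By \eqref{eq:rec}, $\theta_j-\id$ is bounded by $r/4$ and has Lipschitz constant at most $1/2$. So $\eta\mapsto v$ is a diffeomorphism onto its image, its inverse has Lipschitz constant at most $2$, and its Jacobian determinant is bounded away from zero and equals $1+O(\|\theta_j-\id\|)$. The image contains every $v$ with $|v|\le r/4$, because $\eta\mapsto\theta^*+v-\{\theta_j(\eta)-\eta\}$ is then a contraction of the closed ball of radius $r/2$ about $\theta^*$.

Let $H^\circ$ be the value of $H_j$ at the point where $v=0$. Since $\|H_j\|\le Cn$, we have $|H_j(\eta)-H^\circ|\le Cn|v|$. It follows that $(\det H_j)^{1/2}=(\det H^\circ)^{1/2}\{1+O(|v|)\}$ and, by a Taylor expansion around $\theta_j(\eta)$, that
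\[
 L_j(\theta^*)-L_j(\theta_j)=-\tfrac12v^\top H^\circ v+O(n|v|^3).
\]
By \eqref{eq:concave}, both the left side and the quadratic term are at most $-c_0n|v|^2/4$. If $\varphi^\circ$ is the centred Gaussian density with precision $H^\circ$, we obtain
\[
 |\Gamma_j(\eta)-\varphi^\circ(v)|\le Cn^{d/2}(|v|+n|v|^3)\exp(-c_0n|v|^2/4).
\]
The right side has integral $O(n^{-1/2})$ in $v$, and $\varphi^\circ$ has mass $O(1/n)$ outside $\{|v|\le r/4\}$. Changing variables gives $\int_D\Gamma_j=1+O(\|\theta_j-\id\|+n^{-1/2})$. By \eqref{eq:rec}, $\sup|a_j|\le C\min(1,K)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $A$ depend only on $\omega$ and the coordinates $N+1,\dots,n_j$. By \eqref{eq:change} and Lemmas \ref{lem:mom} and \ref{lem:int},
\[
 Q(A)\ge\E_0\Big[\one_{A\cap\A_j}\int_DR_j\Big]\ge Q_0(A)-P_0(\A_j^c)-C\,\E_0K\ge Q_0(A)-C\eps .
\]
The same holds for $A^c$, so $|Q(A)-Q_0(A)|\le C\eps$. These events form a generating algebra, and the bound extends to all events by the monotone class theorem.
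\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Now $n_j=N+j$. Define $\tau=\tau(\omega,z)$ to be $0$ outside $\A_0$. On $\A_0$, let $\tau$ be the first $j\ge1$ at which $G_{n_j}$ fails, or $\beta_j>n_j^{1/4}$, or
\[
 \Big\|\sum_{1\le i\le j,\ n_i>n_j/2}\xi_i\Big\|>n_j^{-1/4}.
\]
By (W3), the last norm is $O(n_j^{-1/2})$ in every $L^q$. Therefore
\begin{equation}\label{eq:tau}
 P_0(\tau=j)\le C_kn_j^{-k}\qquad\text{for all }j\ge0\text{ and all }k.
\end{equation}
On $\{\tau>j\}$, split $\sum_{i\le j}\xi_i$ by repeatedly halving the time. The resulting bounds form a geometric series, so $K_j\le CN^{-1/4}$. For large $N$ it follows that $\{\tau>j\}\subseteq\A_j$.

Under $P$, evaluate $\tau$ at $(\omega,Z)$. By \eqref{eq:change} and Lemma \ref{lem:int},
\[
 P\big((\omega,(Z_t)_{t>N})\in A,\ \eta\in D,\ \tau=\infty\big)\le\E_0[\one_A(1+CK)]
\]
for all $A$ in the generating algebra, and hence for all $A$. By H\"older's inequality and Lemma \ref{lem:mom}, the right side is at most $Q_0(A)+C_kQ_0(A)^{1-1/k}N^{-1/2}$. It remains to prove that $P(\eta\notin D\text{ or }\tau<\infty)\le C_kN^{-k}$.

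The observed data also arise from \eqref{eq:sim} with $\vartheta_t\equiv\theta^*$ and $z_t=U_t=F_t(Y_t\mid\theta^*)$, and $(\omega,U)$ has law $P_0$. Let $\Omega_N$ be the event that $|\eta-\hat\theta_N|\le N^{-1/3}$ and that, for all $t\ge N$, $(\omega,U)\in G_t$ and $|\partial\ell_t(\theta^*)|\le t^{2/3}$. By Assumption \ref{ass:model}, Burkholder's inequality and a Gaussian tail bound, $P(\Omega_N^c)\le C_kN^{-k}$.

On $\Omega_N$, \eqref{eq:concave} gives $|\hat\theta_t-\theta^*|\le Ct^{-1/3}$ for $t\ge N$. For large $N$, it follows that $\eta\in D$ and $\partial\ell_t(\hat\theta_t)=0$. Thus $|\partial\ell_t(\hat\theta_{t-1})|\le b_t(\omega,U)$ for $t>N$, and by strong concavity
\[
 \ell_t(\hat\theta_t)-\ell_t(\hat\theta_{t-1})\le b_t(\omega,U)^2/(c_0t).
\]
Telescoping in the definition of $R_j$, we obtain on $\Omega_N$
\begin{align*}
 \log R_j&=\tfrac12\log\det\frac{H_0}{2\pi}+a_0+\{\ell_{n_j}(\theta^*)-\ell_{n_j}(\hat\theta_{n_j})\}
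 +\sum_{t=N+1}^{n_j}\{\ell_t(\hat\theta_t)-\ell_t(\hat\theta_{t-1})\}\\
 &\le\frac d2\log N+C+\frac{C_0}{c_0}(1+\log n_j).
\end{align*}
Here we used $|a_0|\le CN|\eta-\hat\theta_N|^3\le C$, the maximizing property of $\hat\theta_{n_j}$, and summation by parts with $\sum_{i\le t}b_i^2\le C_0t$. So $R_j\le n_j^{C_1}$ on $\Omega_N$, for a constant $C_1$. By \eqref{eq:change},
\[
 P(\Omega_N,\ \tau=j)\le\E_0\Big[\one\{\tau=j\}\int_DR_j\,\one\{R_j\le n_j^{C_1}\}\diff\eta\Big]\le Cn_j^{C_1}P_0(\tau=j).
\]
Summing over $j$ and applying \eqref{eq:tau} with a large enough exponent completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:schedule} and \ref{thm:growth}}
In this subsection, conditional moments are taken given all earlier covariates and outcomes. We use the strong law stating that a locally square integrable martingale is almost surely $O(1)$ plus a term of smaller order than its predictable quadratic variation. For a function $g$ of $(X,U)$, put $C_g=\E gs^\top$.

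\begin{lem}\label{lem:drift}
Let $g\in\mathcal C$, $\delta=\theta-\theta^*$ and $Z^\theta=F(Y\mid\theta,X)$. Uniformly in $\theta\in\Theta$,
\[
 \E(Z^\theta-U)^2=O(|\delta|^2),\qquad\E g(X,Z^\theta)=-C_g\delta+O(|\delta|^2).
\]
\end{lem}

\begin{proof}
Since $Z^\theta$ and $g$ are bounded, it suffices to consider $\theta\in B_0$. The variable $\bar b(X_1)=\E_0(b_1^2\mid X_1)$ has all moments. By Assumption \ref{ass:model}(i), $\int|\partial f|\diff y\le\bar b(x)$ and $\int|\partial^2f|\diff y\le2\bar b(x)$ on $B_0$. Hence
\begin{equation}\label{eq:lip}
 \sup_y|F(y\mid\theta,x)-F(y\mid\theta^*,x)|\le\bar b(x)|\delta|,
\end{equation}
which gives the first claim. Because $g$ integrates to zero in $z$,
\[
 \E g(X,Z^\theta)=\E\int g\big(X,F(y\mid\theta,X)\big)\{f(y\mid\theta^*,X)-f(y\mid\theta,X)\}\diff y.
\]
Replace the difference of densities by $-\partial f(y\mid\theta^*,X)^\top\delta$. Then use \eqref{eq:lip} to replace $\theta$ by $\theta^*$ inside $g$. Each step causes an error $O(|\delta|^2)$, and the result is $-C_g\delta$.
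\end{proof}

The functions used to define $e^\star$ are dense in the space of square integrable functions of $(X,U)$ with conditional mean zero given $X$, whatever the law of $X$. This space contains $s$ and $\psi$.

\begin{proof}[Proof of Theorem \ref{thm:schedule}]
By density there is a scalar $g\in\mathcal C$ with $C_g\ne0$. If $\bar s\ne0$, it can be chosen not to depend on $x$. For $j\ge1$ let
\[
 k_j=\min\{\lfloor(n_j-n_{j-1})/2\rfloor,n_{j-1}\},\qquad v_j=(k_j/n_{j-1})^2,\qquad\bar v_J=\sum_{j\le J}v_j.
\]
Blocks of length one contribute a finite amount to $\eps^2$, and every other block has $v_j\ge\min(\rho_j^2/9,1)$. Hence $\bar v_J\to\infty$. Let $S_j'$ and $S_j''$ be the sums of $g(X_t,Z_t)$ over the first $k_j$ and the next $k_j$ times of block $j$, and put
\[
 T_J=\sum_{j\le J}S_j'S_j''/n_{j-1}.
\]
Under $Q_0$, $T_J$ has mean zero and variance $O(\bar v_J)$, so $T_J/\bar v_J\to0$ in probability.

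Under $P$, given the data up to time $n_{j-1}$, the terms $g(X_t,Z_t)$ in block $j$ are iid and bounded, with some mean $\mu_j$. Put $\chi_j=n_{j-1}\mu_j^2$. By Lemma \ref{lem:drift} and Assumption \ref{ass:est}, $\chi_j$ converges in law to $\chi$, the square of a centred Gaussian variable with variance $C_gVC_g^\top>0$. The $j$th term of $T_J$ has conditional mean $v_j\chi_j$. Its conditional variance is at most $C(k_j^2+k_j^3\mu_j^2)/n_{j-1}^2\le Cv_j(1+\chi_j)$. By the strong law, almost surely
\[
 T_J\ge\tfrac12\sum_{j\le J}v_j\chi_j-o(\bar v_J).
\]
For $x>0$, Markov's inequality gives
\[
 P\Big(\sum_{j\le J}v_j\chi_j<\tfrac12x\bar v_J\Big)\le\frac2{\bar v_J}\sum_{j\le J}v_jP(\chi_j<x)\longrightarrow2P(\chi<x).
\]
The event $\{T_J>x\bar v_J/5\}$ therefore has $Q$-probability at least $1-2P(\chi<x)-o(1)$, while its $Q_0$-probability tends to zero. Letting $x\downarrow0$ proves both claims.
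\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}(a) and (b)]
Fix $g,h\in\mathcal C$ and put $\delta_t=\hat\theta_t-\theta^*$. We may assume $\nu<1/4$. All asymptotic statements below hold almost surely. By the law of the iterated logarithm, $\delta_t=O(t^{-1/2}\log t)$. By Lemma \ref{lem:drift}, $h(X_t,Z_t)-h(X_t,U_t)$ has conditional mean $-C_h\delta_{t-1}+O(|\delta_{t-1}|^2)$ and conditional variance $O(|\delta_{t-1}|^2)$. Thus
\[
 (t-N)m_t=\sum_{i=N+1}^t\{h(X_i,U_i)-C_h\delta_{i-1}\}+O(\log^3t).
\]
On an enlarged probability space, the partial sums of centred iid vectors with finite fourth moments differ by $o(t^{1/4})$ from a Brownian motion with the same covariance \citep{Einmahl1989}. Apply this to $(\psi,h)(X_i,U_i)$, and call the Brownian motion $(W^\psi,W^h)$. Then
\[
 (\delta_t,m_t)=\frac1t(W_t^\psi,M_t)+O(t^{-1/2-\nu}),\qquad M_t=W^h_t-C_h\int_0^t\frac{W_u^\psi}u\diff u,
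\]
and in particular $m_t=O(t^{-1/2}\log t)$. As a function of $\log t$, the process $t^{-1/2}(W_t^\psi,M_t)$ is stationary and Gaussian. Its covariance function tends to zero, so it is ergodic. By the ergodic theorem, every quadratic form $\mathsf q$ satisfies
\begin{equation}\label{eq:qsl}
 \frac1{\log T}\sum_{t=N}^{T}\mathsf q(\delta_t,m_t)\longrightarrow\E\,\mathsf q(W_1^\psi,M_1).
\end{equation}
Sums and integrals are interchangeable here because Brownian motion oscillates by $O(\sqrt{\log t})$ on $[t,t+1]$. Since $\int_0^1\int_0^1\min(u,u')/(uu')\diff u\diff u'=2$, we have
\begin{align*}
 \E W_1^\psi M_1^\top&=\E(\psi-Vs)h^\top,\\
 \Sigma_h:=\E M_1M_1^\top&=\E hh^\top-(\E h\psi^\top)C_h^\top-C_h\E\psi h^\top+2C_hVC_h^\top.
\end{align*}

The indicator in \eqref{eq:bet} is eventually one. By Lemma \ref{lem:drift}, the conditional mean of $\log E_{t+1}$ is then
\[
 m_t^\top C_g\delta_t-\tfrac12m_t^\top(\E gg^\top)m_t+O(|m_t|^3+|\delta_t|^3),
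\]
and the remainder is summable. The conditional variances are $O(|m_t|^2)$, and they sum to $O(\log T)$ by \eqref{eq:qsl}. The strong law and \eqref{eq:qsl} give
\[
 \frac{\log e_T^{g,h}}{\log T}\longrightarrow\gamma(g,h):=\tr\{C_g\,\E(\psi-Vs)h^\top\}-\tfrac12\tr\{(\E gg^\top)\Sigma_h\}.
\]
The function $\gamma$ is continuous in $(g,h)\in L^2$. For $g=s$ and $h=\psi-I^{-1}s$ we have $C_g=\E gg^\top=I$, $C_h=0$ and $\E(\psi-Vs)h^\top=\Sigma_h=V-I^{-1}$, so that $\gamma(g,h)=\kappa$. By density, $\sup_i\gamma(g_i,h_i)\ge\kappa$, which gives the bound in (a). If $\kappa>0$, then $e_T^\star\to\infty$ almost surely under $Q$, whereas $e^\star$ is almost surely bounded under $Q_0$. This proves (a).

The function in (b) integrates to zero in each argument, so it has a nonzero coefficient on some $g(z)h(z')=\cos(\pi lz)\cos(\pi l'z')$ with $l,l'\ge1$. That coefficient is $C_g\E(\psi-Vs)h$. For a small rational number $a$ of the same sign, $\gamma(ag,h)>0$. This proves (b).
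\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}(c)]
Cover $\Theta'$ by countably many closed balls $B\subset\Theta'$, each so small that \eqref{eq:concave} holds for the events $G_t$ belonging to its centre. Fix one of them, and define
\[
 \bar p_T=\frac1{\mathrm{vol}(B)}\int_B\exp\{\ell_T(\theta)\}\diff\theta,\qquad
 \hat p_T=\bar p_N\prod_{t=N+1}^Tf(Y_t\mid\hat\theta_{t-1},X_t).
\]
These are the conditional densities, given the covariates, of two laws $\bar P$ and $\hat P$. Under $\hat P$, the forecasts are the true conditional laws after time $N$. So $e_T\hat p_T/\bar p_T$ has $\bar P$-expectation at most one at every bounded stopping time, and by Ville's inequality it is bounded $\bar P$-almost surely. Since $\bar P$ is the uniform mixture over $B$, for almost every $\theta^*\in B$ we have almost surely
\begin{equation}\label{eq:mix}
 \log e_T\le\log\bar p_T-\log\hat p_T+O(1).
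\end{equation}
Fix such a $\theta^*$. The data arise from \eqref{eq:sim} with $\vartheta_t\equiv\theta^*\in B$. By the Borel--Cantelli lemma, \eqref{eq:concave} applies to $\ell_T$ for all large $T$. A Gaussian integral and the law of the iterated logarithm then give
\[
 \log\bar p_T-\ell_T(\theta^*)\le-\frac d2\log T+\frac{|\partial\ell_T(\theta^*)|^2}{c_0T}+O(1)=-\frac d2\log T+O(\log\log T).
\]
When $\delta_{t-1}$ is small, $\log\{f(Y_t\mid\theta^*,X_t)/f(Y_t\mid\hat\theta_{t-1},X_t)\}$ has conditional mean $\frac12\delta_{t-1}^\top I\delta_{t-1}+O(|\delta_{t-1}|^3)$ and conditional variance $O(|\delta_{t-1}|^2)$, by Assumption \ref{ass:model}(i) and (ii). The strong law and \eqref{eq:qsl} yield
\[
 \ell_T(\theta^*)-\log\hat p_T=\{\tfrac12\tr(IV)+o(1)\}\log T.
\]
Substituting the last two displays into \eqref{eq:mix} proves the claim.
\end{proof}

\subsection{Proofs for the examples}\label{app:examples}

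\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(a) In block $j\ge1$, $\Phi^{-1}(Z_t)=Y_t-\hat\theta_{n_{j-1}}$. These variables are contrasts of $Y_1,\dots,Y_{n_j}$, so they are uncorrelated with $\hat\theta_{n_j}$ and with all later outcomes. The centred Gaussian sequence $(\Phi^{-1}(Z_t))$ therefore has independent blocks. The covariance matrix of block $j$ is the identity plus the matrix with all entries $1/n_{j-1}$. Its only eigenvalue different from one is $1+\rho_j$. By \citet{Devroye2018}, the total variation distance between $\mathcal N(0,\Id)$ and $\mathcal N(0,\Sigma)$ is at least a universal constant times $\min(1,|\Sigma-\Id|)$, with the Frobenius norm. Apply this to the first $J$ blocks and let $J\to\infty$.

(b) Since $\hat\theta_t-\hat\theta_{t-1}=\Phi^{-1}(Z_t)/t$, almost surely
\[
 \hat\theta_N+\sum_{t>N}\Phi^{-1}(Z_t)/t=\theta^*.
\]
If the $Z_t$ are iid uniform and independent of $\hat\theta_N$, then the series is a nondegenerate Gaussian variable independent of $\hat\theta_N$, and this event has probability zero.

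(c) For $i\in\{1,\dots,N-1\}$, define $S^i_N=i$ and $S^i_{t+1}=S_t^i+\one\{z_{t+1}>1-S_t^i/t\}$. Let $A$ be the event that $S_t^i/t\to\theta^*$ for some $i$. Under $Q_0$, each $S^i$ is a P\'olya urn whose limiting proportion has a beta distribution, so $Q_0(A)=0$. Under $P$, if $Y_1+\dots+Y_N=i\in\{1,\dots,N-1\}$, then the recursion driven by the randomized PITs gives $S^i_t=Y_1+\dots+Y_t$ almost surely. By the strong law of large numbers, $Q(A)\ge1-(\theta^*)^N-(1-\theta^*)^N$.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:arx}]
Call a sequence of events \emph{likely} if their complements have probability $O(t^{-k})$ for every $k$. Condition (ii) is immediate.

For (i), choose $B_0$ so small that all companion matrices of the autoregression contract a common norm by a factor $\varrho<1$. Put $\zeta_t=\Phi^{-1}(z_t)$ and $u_t=1+\sum_{l\le t}\varrho^{t-l}|\zeta_l|$. Differentiating the linear recursion gives
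\[
 |y_t|\le Cu_t,\qquad|\nabla_iy_t|+|\nabla_i\nabla_ly_t|\le C\varrho^{t-i}u_i\quad(1\le i\le l\le t).
\]
Hence $[y_t]\le C(1+\sum_{l\le t}\varrho_1^{t-l}|\zeta_l|)$ for any $\varrho_1\in(\varrho,1)$. Each $\partial^k\lambda_t$ is a polynomial of degree at most two in $y_t,\dots,y_{t-p}$, whose coefficients are smooth in $\vartheta_0$ with bounded derivatives. Since $[gh]\le2[g][h]$, Jensen's inequality gives $b_t^2\le C(1+\sum_{l\le t}\varrho_1^{t-l}\zeta_l^4)$. This proves (i). It also gives $\sum_{i\le t}b_i^2\le C(t+\sum_{l\le t}\zeta_l^4)$, so the first inequality in $G_t$ is likely for a suitable $C_0$.

For the second inequality, let $Y_i^-=(Y_{i-1},\dots,Y_{i-p})$ and $\tilde X_i=(Y_i^-,X_i)$. For $i>p$, the covariance matrix of $Y_i^-$ given $\omega$ and $(\zeta_l)_{l<i-p}$ is at least $c\,\Id$. The deviations of $\tilde X_i\tilde X_i^\top$ from their conditional means split into $p+1$ martingale difference sequences with bounded moments. By Burkholder's inequality, it is likely that for all unit vectors $(a,m)$,
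\[
 \sum_{i\le t}(a^\top Y_i^-+m^\top X_i)^2\ge\max\big\{ct|a|^2-t^{2/3},\ ct|m|^2-Ct|a|^2\big\}\ge c't .
\]
The second term in the maximum comes from the condition on the covariates and the likely bound $\sum_{i\le t}|Y_i^-|^2\le Ct$. The conditional Fisher information at time $i$ is block diagonal, with blocks $\exp(-2\sigma^{*\top}X_i)\tilde X_i\tilde X_i^\top$ and $2X_iX_i^\top$. The observed information differs from it by a martingale difference with bounded moments. This proves (iii).

Finally, on a compact parameter set, the conditional Kullback--Leibler divergence between $\theta^*$ and $\theta$ at time $i$ is at least a constant times
\[
 \{(\phi-\phi^*,\mu-\mu^*)^\top\tilde X_i\}^2+\{(\sigma-\sigma^*)^\top X_i\}^2.
\]
It is therefore likely that these divergences sum to at least $ct|\theta-\theta^*|^2$ for all $\theta$ in the set. By (W1) and (W3) on a ball containing the set, it is also likely that the martingale part of $\ell_t(\theta)-\ell_t(\theta^*)$ is uniformly at most $t^{2/3}$. So $|\hat\theta_t-\theta^*|\le r$ is likely, and summing over $t\ge N$ gives $\pi_N=O(N^{-k})$ for every $k$.
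\end{proof}

\end{document}
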